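\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\X}{\mathbf{X}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ws}{\mathbf{w}^\star}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rhoblock}{\rho_{\mathrm{block}}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Convergence Proof for\\Block-Greedy Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block-greedy coordinate descent is a family of parallel methods for $\ell_1$-regularized and other smooth plus separable convex problems. Scherrer, Tewari, Halappanavar and Haglin stated an $O(1/k)$ rate for the whole family, with a constant determined by the smooth part alone. We give a short, self-contained proof that treats all separable convex regularizers at once. It rests on one observation: a coordinate step moves the subgradient of the regularizer toward the negative gradient of the smooth part, and never past it. For $\ell_1$-regularized problems started at zero we obtain the bound in its stated form. For arbitrary regularizers and starting points the original statement is false. We prove it with two corrections and show that both are needed.
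\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:problem}
\min_{\w\in\reals^p}\ f(\w)=F(\w)+R(\w),\qquad R(\w)=\sum_{j=1}^p r(w_j),
\end{equation}
where $F$ is smooth and convex and $r$ is convex. The main examples are the Lasso and sparse logistic regression, in which $R(\w)=\lambda\|\w\|_1$.

\citet{Scherrer2012} introduced block-greedy coordinate descent (CD) for this problem. The method splits the features into $B$ blocks and makes a greedy update in each of $P$ random blocks at a time. Their Theorem~1 states that, if an interference parameter $\epsilon$ is below $1$, then
\begin{equation}\label{eq:target}
\E\left[f(\w_k)-f(\ws)\right]\le C\,\frac{B\,R_1^2}{(1-\epsilon)P}\cdot\frac1k\ .
\end{equation}
Here $R_1$ bounds the $\ell_1$ distance from the iterates to a minimizer $\ws$, and $C$ is determined by Lipschitz and smoothness constants of $F$.

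The difficult step is to bound the optimality gap by the length of the largest proposed update. \citeauthor{Scherrer2012} use a dual pair of mixed norms when $R=0$. In the regularized case they quote the required inequality from \citet{Dhillon2011}. For the serial method ($B=1$), \citet[Lemma~3.2]{Hong2017} prove such an inequality, but they assume that $R$ is Lipschitz and their constant depends on $R$. \citet{Karimireddy2019} treat serial methods for $\ell_1$ penalties and box constraints by sorting the steps into types and counting them, with a modified update in the $\ell_1$ case. We know of no other proof of \eqref{eq:target} for general $B$ and $P$.

Our first contribution is a proof that needs no mixed norms, no separate regularized case, no counting of steps and no imported lemma. We show that subgradients of $R$ along the run stay in a box fixed by $F$ and the starting point. The gap bound is then the sum of three convexity inequalities. Passing through the fully updated point in this sum follows \citet{Hong2017}, the closest earlier argument. The box is the new ingredient, and it is what removes $R$ from the constant. The expected descent is the calculation of \citet{Bradley2011} and \citet{Scherrer2012}, written in the compact form of \citet[Lemma~1]{Takac2013}. The closing recurrence is standard.

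Second, we make precise when \eqref{eq:target} holds, since it cannot be proved exactly as printed. It holds without change for every $\ell_1$-regularized problem started at zero. For a general regularizer it holds if the start minimizes $R$ and the upper bound $R_1$ is taken to be at least $1$. For other starts, $C$ must also involve the slope of $R$ at the start. Section~\ref{sec:limits} shows that neither correction can be dropped.

Finally, \citeauthor{Scherrer2012} do not say how the constants of $F$ are measured. Ours are sums over coordinates, so they can grow with $p$. We show that \eqref{eq:target} is false if Euclidean constants are used instead, even for the $\ell_1$ penalty started at zero.

\section{Block-Greedy Coordinate Descent}

As in \citet{Scherrer2012}, we assume that $F$ is convex and differentiable and that, for some $\beta>0$ and a design matrix $\X$,
\begin{equation}\label{eq:smooth}
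F(\w+\Delta)\le F(\w)+\nabla F(\w)^T\Delta+\frac\beta2\|\X\Delta\|_2^2\qquad\text{for all }\w,\Delta .
\end{equation}
The columns of $\X$ have unit length, a normalization that their proof uses implicitly. At a point $\w$, write $g=\nabla F(\w)$. The increment proposed for feature $j$ is
\[
\eta_j=\argmin_{t\in\reals}\ g_jt+\frac\beta2t^2+r(w_j+t)\ .
\]
The optimality conditions of these $p$ scalar problems say that
\begin{equation}\label{eq:nu}
\nu:=-g-\beta\eta\ \in\ \partial R(\w+\eta)\ .
\end{equation}

\begin{algorithm}[h]
\caption{Block-greedy CD \citep{Scherrer2012}}
\label{alg:bg}
\begin{algorithmic}
\STATE {\bf Input:} a partition of the features into $B$ blocks, $P\in\{1,\dots,B\}$, a starting point $\w_1$
\FOR{$k=1,2,\dots$}
\STATE Draw $P$ distinct blocks uniformly at random
\STATE In each drawn block, accept the feature $j$ with the largest $|\eta_j|$ at $\w_k$
\STATE Obtain $\w_{k+1}$ from $\w_k$ by adding $\eta_j$ to each accepted coordinate
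\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:bg}, ties are broken by any fixed rule.\footnote{The original pseudocode subtracts $\eta_j$. The definition of $\eta_j$ and the original analysis both require adding it.} The choice $B=1$ gives greedy CD, and $P=B$ gives thread-greedy CD. The choice $B=p$ gives Shotgun \citep{Bradley2011}, which is stochastic CD when $P=1$.

\section{Convergence Analysis}

The block spectral radius $\rhoblock$ is the largest eigenvalue of any principal submatrix of $\X^T\X$ that has one index in each block. Thus $\|\X d\|_2^2\le\rhoblock\|d\|_2^2$ whenever $d$ has at most one nonzero entry per block. Put
\[
\theta=\frac{P-1}{B-1}\quad(\theta=0\text{ if }B=1),\qquad \epsilon=\theta\,(\rhoblock-1)\ .
\]

Let $\ws$ minimize $f$, and let $R_1>0$ be such that all iterates lie in $K=\{\w:\|\w-\ws\|_1\le R_1\}$. Choose any $\sigma\in\partial R(\w_1)$, and any box $Q$ (a product of bounded intervals) that contains $\sigma$ and $-\nabla F(K)$. Let $D$ bound the $\ell_1$ distance between any two subgradients of $R$ that lie in $Q$. The sum of the side lengths of $Q$ is always such a bound.

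\begin{theorem}\label{thm:main}
If $\epsilon<1$, then for every $k\ge1$ the iterates of Algorithm~\ref{alg:bg} satisfy
\[
\E\left[f(\w_k)-f(\ws)\right]\le\frac{2(\beta R_1+D)^2}{\beta}\cdot\frac{B}{(1-\epsilon)P}\cdot\frac1k\ .
\]
\end{theorem}

\begin{proof}
We first show that at every iterate $\w$ there is a subgradient $s\in\partial R(\w)\cap Q$, and that $\nu\in Q$. At $\w_1$ take $s=\sigma$. Suppose $s$ is given. If $\eta_j>0$, then monotonicity of $\partial r$ and \eqref{eq:nu} give $s_j\le\nu_j\le-g_j$. If $\eta_j<0$, both inequalities are reversed, and if $\eta_j=0$, then $\nu_j=-g_j$. So $\nu_j$ lies between $s_j$ and $-g_j$, and hence $\nu\in Q$. Replacing $s_j$ by $\nu_j$ in the updated coordinates gives the next $s$.

Now add the three convexity inequalities
\begin{align*}
F(\w)-F(\ws)&\le g^T(\w-\ws),\\
R(\w)-R(\w+\eta)&\le -s^T\eta,\\
R(\w+\eta)-R(\ws)&\le\nu^T(\w+\eta-\ws).
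\end{align*}
Since $g+\nu=-\beta\eta$, we obtain
\begin{equation}\label{eq:gap}
f(\w)-f(\ws)\le\eta^T\big(\beta(\ws-\w)+\nu-s\big)\le(\beta R_1+D)\,\|\eta\|_\infty\ .
\end{equation}

Let $d$ keep the greedy entry of $\eta$ in each of the $B$ blocks and be zero elsewhere, so that $\|d\|_2\ge\|\eta\|_\infty$. The step $\Delta$ is $d$ restricted to the drawn blocks. A given block is drawn with probability $P/B$, and a given pair with probability $\theta P/B$. Conditionally on the past, therefore,
\[
\E\|\Delta\|_2^2=\frac PB\|d\|_2^2,\qquad
\E\|\X\Delta\|_2^2=\frac PB\Big((1-\theta)\|d\|_2^2+\theta\|\X d\|_2^2\Big)\le\frac PB(1+\epsilon)\|d\|_2^2\ .
\]
By \eqref{eq:nu} and separability, $R(\w+\Delta)-R(\w)\le\nu^T\Delta=-g^T\Delta-\beta\|\Delta\|_2^2$. Adding \eqref{eq:smooth} gives
\begin{equation}\label{eq:descent}
\E f(\w+\Delta)-f(\w)\le\frac\beta2\,\E\|\X\Delta\|_2^2-\beta\,\E\|\Delta\|_2^2\le-\frac{\beta(1-\epsilon)P}{2B}\|\eta\|_\infty^2\ .
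\end{equation}

Finally, set $\alpha_k=\frac{\beta(1-\epsilon)P}{2B(\beta R_1+D)^2}\,\E[f(\w_k)-f(\ws)]$. By \eqref{eq:gap}, \eqref{eq:descent} and Jensen's inequality,
\[
0\le\alpha_{k+1}\le\alpha_k-\alpha_k^2\le\frac{\alpha_k}{1+\alpha_k}\ .
\]
The first two inequalities force $\alpha_1\le1$, and induction gives $\alpha_k\le1/k$.
\end{proof}

To reach \eqref{eq:target} it remains to choose the box. Let $L_j$ bound $|\nabla_jF|$, and let $H_j$ be a Lipschitz constant of $\nabla_jF$ for the $\ell_1$ norm. Both are needed only on $K$. Our Lipschitz and smoothness constants for $F$ are\footnote{One may always take $H_j=\beta$. Indeed $\|\X\Delta\|_2\le\|\Delta\|_1$, and for a convex function an upper bound as in \eqref{eq:smooth} with remainder $\frac\beta2\|\Delta\|^2$, in any norm, makes the gradient $\beta$-Lipschitz into the dual norm \citep[Theorem~2.1.5]{Nesterov2018}.}
\[
L=\sum_jL_j,\qquad H=\sum_jH_j\ .
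\]

\begin{corollary}\label{cor:main}
Let $\epsilon<1$. Then \eqref{eq:target} holds for all $k\ge1$ in each of the following cases.
\begin{enumerate}
\item[(a)] $R=0$ and the start is arbitrary, with $C=2\beta$.
\item[(b)] $R=\lambda\|\cdot\|_1$ for any $\lambda\ge0$ and $\w_1=0$, with $C=2(\beta+2H)^2/\beta$.
\item[(c)] $R$ and the start are arbitrary and $R_1\ge1$, with $C=2(\beta+2L+\|\sigma\|_1)^2/\beta$. If $\w_1$ minimizes $R$, we may take $\sigma=0$, so that $C$ depends only on $F$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a) every subgradient is zero, so $D=0$. In (b), optimality of $\ws$ gives $-\nabla F(\ws)\in[-\lambda,\lambda]^p=\partial R(0)$. Take this vector as $\sigma$, and let $Q$ be the box centered at it with sides $2H_jR_1$. Then $D=2HR_1$. In (c), let the $j$th side of $Q$ be the smallest interval containing $\sigma_j$ and $[-L_j,L_j]$. The side lengths sum to at most $2L+\|\sigma\|_1\le(2L+\|\sigma\|_1)R_1$.
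\end{proof}

When $P=B$ the method is deterministic and $1-\epsilon=2-\rhoblock$. Theorem~\ref{thm:main} then gives the thread-greedy corollary of \citet{Scherrer2012} for every regularizer and every start.

\begin{corollary}
If $P=B$, $\rhoblock<2$ and the iterates are bounded, then
\[
f(\w_k)-f(\ws)=O\left(\frac1{(2-\rhoblock)\,k}\right).
\]
\end{corollary}

\section{Limits of the Bound}\label{sec:limits}

The convergence proof is complete. This section shows that the conditions in Corollary~\ref{cor:main} come from the algorithm and not from the analysis.

\begin{proposition}\label{prop:false}
There is no constant $C$ depending only on $F$ such that \eqref{eq:target} holds (i) for all $\ell_1$ penalties and all starts, even with $R_1=1$, or (ii) for all regularizers and all valid $R_1$, even when $\w_1=0$ minimizes $R$.
\end{proposition}

\begin{proof}
Take $B=P=1$, $\X=I$, $\beta=1$ and $1\le k\le p$.

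(i) Let $F(\w)=\frac12\|\w\|_2^2$, $R=\lambda\|\cdot\|_1$ and $\w_1=(1/p,\dots,1/p)$. Then $\ws=0$, and each step sets one more coordinate to zero. So $R_1=1$ is valid, while $f(\w_k)-f(\ws)\ge\lambda(p-k+1)/p$. Let $\lambda\to\infty$.

(ii) Let $F(\w)=-\sum_jw_j$ and $r(t)=2\max(|t|-h,0)$ with $0<h\le1$. Then $\ws=(h,\dots,h)$, and each step moves one more coordinate from $0$ to $h$. So $R_1=ph$ is valid, while $f(\w_k)-f(\ws)=(p-k+1)h$. Let $h\to0$.
\end{proof}

In example (i), $\|\eta\|_\infty=1/p$ for every $\lambda$. Hence the inequality $f(\w)-f(\ws)\le C\|\eta\|_\infty$, with $C$ depending only on $F$ and $R_1$, is false in general. That is the form quoted in the supplement of \citet{Scherrer2012}, and \eqref{eq:gap} replaces it. The cause is that a short step can carry a large decrease in $R$, a weakness of this selection rule noted by \citet{Nutini2015}.

One might still hope to replace $L$ and $H$ by the usual Euclidean constants in case (b). This is impossible.

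\begin{proposition}\label{prop:dimension}
For every $C$, the bound \eqref{eq:target} fails at some $k$ for an instance with
\[
R=\lambda\|\cdot\|_1,\quad \w_1=0,\quad B=P=2,\quad \beta=1,\quad \epsilon=\tfrac14,\quad R_1=7,
\]
in which $F$ is a convex quadratic with $\|\nabla^2F\|_2\le2$ and with $\|\nabla F\|_2\le16$ on $K$.
\end{proposition}

The construction is given in the supplementary material.

\section{Conclusion}

The rate of block-greedy CD follows from the standard descent estimate, three convexity inequalities, and the fact that the subgradients stay in a box. The argument covers all $B$ and $P$ with $\epsilon<1$, all separable convex regularizers and all starting points.

Proposition~\ref{prop:dimension} shows that the constant must in general grow with the dimension once a regularizer is present. We do not claim that our rate of growth is the best possible. For $B=p$, analyses specific to random selection, such as that of \citet{Bradley2011}, give better constants. The best constant for other values of $B$ remains to be found.

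\newpage
\begin{center}
\Large\textbf{Supplementary Material}
\end{center}
\appendix

\section{Failure of the bound with Euclidean constants}

We prove Proposition~\ref{prop:dimension}, which is not used in the convergence analysis. In the example, the algorithm creates many tiny nonzero weights. One slowly moving coordinate then wins every greedy comparison and prevents their removal.

We use Hilbert's inequality: the $m\times m$ matrix with entries $1/(i-j)$ off the diagonal and $0$ on it has spectral norm at most $\pi$ \citep{MV1974}. The example exploits the classical fact that the triangular part of this matrix has norm of order $\log m$ \citep{KP1970}.

\medskip\noindent\textbf{Setup.}
Fix $m\ge2$ and numbers $2/m>a_1>\dots>a_m=1/m$. Let $\lambda=1/\sqrt m$ and $b_j=j\delta/m$, where $\delta>0$ is sufficiently small. All $O(\cdot)$ and $o(\cdot)$ terms refer to $\delta\to0$ with $m$ and $a$ fixed. Write $\w=(x,y,u)\in\reals^m\times\reals^m\times\reals$, with blocks $x$ and $(y,u)$. Let $F(\w)=\Phi(\w)-\lambda\sum_jw_j$, where
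\[
\Phi=\tfrac12\|x-a\|_2^2+\tfrac12\|y-b\|_2^2+\sum_{i<j}\frac{(a_i-x_i)y_j-(b_i-y_i)x_j}{4(j-i)}+\delta\left(\tfrac12u^2-3m\,u\,x_m\right).
\]
Then $f=\Phi+\lambda\sum_j(|w_j|-w_j)$.

By Hilbert's inequality, the $(x,y)$ part of the Hessian has eigenvalues in $[1-\pi/4,1+\pi/4]$. Its Schur complement is $\delta-O(\delta^2)>0$. So $F$ is strongly convex, and $\|\nabla^2F\|_2\le2$. Choose $\X$ so that $\X^T\X$ is the Hessian with its last diagonal entry raised from $\delta$ to $1$. Then $\X$ has unit columns, \eqref{eq:smooth} holds with $\beta=1$, and $\rhoblock=5/4$, so $\epsilon=1/4$.

Put $\hat\w=\w-\nabla\Phi(\w)$. By soft thresholding, the proposed value $w_j+\eta_j$ equals $\max(\hat w_j,0)$ whenever $\hat w_j\ge-2\lambda$. Explicitly,
\begin{align*}
\hat x_j&=a_j+\sum_{i<j}\frac{b_i-y_i}{4(j-i)}+\sum_{i>j}\frac{y_i}{4(i-j)}+3m\delta u\,\mathbf 1_{\{j=m\}},\\
\hat y_j&=b_j-\sum_{i<j}\frac{a_i-x_i}{4(j-i)}-\sum_{i>j}\frac{x_i}{4(i-j)},\\
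\hat u&=(1-\delta)u+3m\delta x_m .
\end{align*}
If $0\le x\le a$, the two sums in $\hat y_j$ are nonnegative, with total at most $\frac1m\sum_{i\le m}\frac1i<2\lambda$.

\medskip\noindent\textbf{The first $m$ steps.}
We claim that step $t\le m$ sets $x_t=a_t$ and $y_t=b_t$. Assume this for the earlier steps. Then $\hat x=a+O(\delta)$ and $\hat x_t=a_t$, so the first block accepts $x_t$. In the second block $\hat y_t=b_t$. For $j<t$, the proposed value of $y_j$ lies in $[0,b_j]$, which is a move of at most $b_j<b_t$. For $j>t$ we have $-2\lambda\le\hat y_j\le\delta-a_t/(4m)<0$, and also $\hat u=0$, so these coordinates propose no move. This proves the claim. Hence $\w_{m+1}=(a,b,0)$ and $f(\w_{m+1})=0$.

\medskip\noindent\textbf{The later iterates.}
Since $P=B$, inequality \eqref{eq:descent}, whose proof does not use $R_1$, shows that $f$ never increases. So $\ws$ and all $\w_k$ with $k>m$ lie in $\{f\le0\}$.

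Let $f_0(x,y)$ be the function $f$ with $\delta=0$ and $u=0$. It is strongly convex, and all its proposed increments vanish at $(a,0)$, so it attains its minimum value $0$ there. Completing the square in $u$ gives
\[
f(x,y,u)\ge f_0(x,y)-O(\delta)\left(1+\|x\|_2^2+\|y\|_2^2\right).
\]
Therefore $(x,y)=(a,0)+o(1)$ uniformly on $\{f\le0\}$, and in particular $3mx_m=3+o(1)$ there.

It follows that $u$ stays in $[0,4]$ and grows by at most $4\delta$ per step. Also $u^\star=3mx_m^\star=3+o(1)$. Thus $\|\w_k-\ws\|_1\le\|a\|_1+4+o(1)\le7$ for all $k$. Since $\|\nabla F(\ws)\|_2\le\lambda\sqrt{2m+1}\le2$, we have $\|\nabla F\|_2\le2+2\cdot7=16$ on $K$.

\medskip\noindent\textbf{The gap at time $T=\lfloor1/(4\delta)\rfloor$.}
For $m<k\le T$ we have $u\le1$, so $u$ proposes a move of at least $(2-o(1))\delta>\delta$. For $j<m$,
\[
\hat y_j=-\gamma_j+o(1),\qquad\text{where}\quad\gamma_j=\sum_{i>j}\frac{a_i}{4(i-j)}\in(0,2\lambda).
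\]
So $y_j$ proposes to return to $0$. This move has length $b_j<\delta$ and is never accepted. At time $T$, therefore, $y_j=b_j$ for all $j<m$.

Along the segment that resets these coordinates to zero, $\partial\Phi/\partial y_j=y_j-\hat y_j=\gamma_j+o(1)$. The reset thus lowers $f$ by $\sum_{j<m}b_j(\gamma_j+o(1))$. Using $\gamma_j\ge\log(m-j+1)/(4m)$, we get
\[
T\,\big(f(\w_T)-f(\ws)\big)\ \ge\ \frac1{16m^2}\sum_{j<m}j\log(m-j+1)-o(1)\ .
\]
The first term on the right tends to infinity with $m$, as the indices $j\le m/2$ already show. But \eqref{eq:target} would bound the left side by $196\,C/3$. Choosing $m$ large and then $\delta$ small proves the proposition. \qed

\end{document}
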